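# Robust Solutions of Least Squares Problems with Nonorthogonal Perturbations: Sharp Approximation Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Kelley gave an explicit formula for the worst-case residual of a nonlinear least squares problem whose perturbation matrix has orthogonal columns. Without orthogonality, that residual is NP-hard to compute. We ask how well one can find a robust solution without being able to evaluate it. For perturbations in a box with linear side constraints, we determine three thresholds. For nonlinear problems, a minimizer of the Chen–Kelley formula is within a factor $3/2$ of optimal even where the formula is false, and no polynomial time method does better unless P = NP. For linear problems, the known factor $4/3$ of ordinary least squares cannot be improved unless NP = RP. For linear problems with a fixed number $n$ of unknowns, the threshold valid for all $n$ is $(11-\sqrt{13})/6$, unless P = NP. For nonlinear problems without side constraints, we place the threshold between $1.16$ and $1.363$.

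*Keywords:* min-max optimization; robust least squares problems; value function; hardness of approximation; complexity.

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^m$ be continuous and let $\|\cdot\|$ be the Euclidean norm. We study the least squares problem
$$\min_x\|F(x)\|^2 \tag{1.1}$$
and its robust counterpart
$$\min_x\ \varphi(x):=\max_{y\in\Omega}\|F(x)-Cy\|^2,\qquad \Omega=\{y\in\mathbb R^r:\ \|y\|_\infty\le\delta,\ By=0\}. \tag{1.2}$$
The case $B=0$ is the model of Chen & Kelley (2024). The equations $By=0$ can express, for example, that the errors have mean zero. With auxiliary variables, they can also bound the finite differences of the errors.

When $B=0$ and the columns of $C$ are orthogonal, Chen and Kelley prove that
$$\varphi(x)=\|F(x)\|^2+2\delta\|C^\top F(x)\|_1+\delta^2\|C\|_F^2. \tag{1.3}$$
For other matrices they rotate $y$ by the singular value decomposition of $C$, which changes the uncertainty set. Some concession is needed to obtain the *value* $\varphi(x)$. For the box, semidefinite programming approximates it within $\pi/2$ (Nesterov, 1998), and any smaller factor is NP-hard (Briët *et al.*, 2017). For general polytopes, every constant factor is NP-hard (Brieden, 2002; see also Theorem 4.1 below).

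These results do not say how hard it is to find a good *solution* $x$. For linear $F$, the box and a general $C$, Zhou & Chen (2025) compute a solution together with a bad perturbation, with factors arbitrarily close to $\pi/2$. If only $x$ is wanted and $F$ is linear, a solution of (1.1) is already within $4/3$. This is known in set membership identification as the bound $\sqrt{4/3}$ for central projection algorithms (see Kacewicz *et al.*, 1988; Garulli *et al.*, 2000). For nonlinear $F$, the best guarantees we know of are $\pi/2$ for the box, from the semidefinite bound, and the elementary factor $2$ in general. We know of no matching complexity lower bounds in the literature.

Our contributions are as follows.

- A minimizer of (1.3), used **without the rotation** and extended in the natural way to $B\ne0$, is within $3/2$ of optimal for every $F$ and $C$. Unless P = NP, no polynomial time algorithm achieves a smaller factor for (1.2), even for $n=1$ and quadratic $F$.
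- For linear $F$, no polynomial time algorithm achieves a factor below $4/3$ unless NP = RP. In the worst case, therefore, nothing beats ignoring the uncertainty. This is the main technical result.
- For linear $F$ and each fixed $n$, we achieve $(11-\sqrt{13})/6+\epsilon\approx1.2324$ in polynomial time. Unless P = NP, no factor below
$$\rho_n=1+\frac{2}{5+2/n+\sqrt{13+4/n}} \tag{1.4}$$
is achievable, and $\rho_n$ increases to $(11-\sqrt{13})/6$.

### 1.1 Important concepts

Let $Z=C\Omega$, so that $Z=-Z$, and define
$$W(v)=\max_{z\in Z}\|v+z\|^2,\qquad h(v)=\max_{z\in Z}v^\top z,\qquad R=\max_{z\in Z}\|z\|.$$
Then $\varphi(x)=W(F(x))$. The support function $h$ is the value of a linear program. By duality, $h(v)=\delta\min_u\|C^\top v-B^\top u\|_1$.

A point $x$ is a **$\rho$-approximate solution** if $\varphi(x)\le\rho\inf\varphi$. A **$\rho$-algorithm** is a deterministic polynomial time algorithm that computes such a point from rational data.

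A set is **admissible** if it is given as $C\Omega$ with rational data. Any linear image of a bounded set $\{\mu:E\mu=0,\ \|D\mu\|_\infty\le1\}$ with rational data can be put in this form in polynomial time. Indeed, $y=D\mu$ ranges over a section of the cube and determines $\mu$ linearly.

### 1.2 Examples

Both examples have $B=0$ and $\delta=1$, and compare two residual vectors $v_1,v_2$. To turn them into problems with $n=1$, append a zero row to $C$, put $F(x)=(xv_1+(1-x)v_2,\ Nx(1-x))$ and let $N\to\infty$.

*The rotation can lose a factor 2.* Let $r\ge4$ and $\eta=r^{-1/2}$, and define
$$Cy=\tfrac1r\Big(\sum_iy_i,\ 0,\ y\Big),\qquad v_1=(1-\eta)e_1,\qquad v_2=e_2.$$
Then $W(v_1)=(2-\eta)^2+\eta^2$ and $W(v_2)=2+\eta^2$. The vector of ones is a right singular vector of $C$, so the rotated matrix $\hat C$ has $\|\hat C^\top v_1\|_1=\eta(1-\eta)$ and $\hat C^\top v_2=0$. The rotated formula compares $1-\eta^2$ with $1$ and selects $v_1$, although $W(v_1)/W(v_2)\to2$ as $r\to\infty$. The unrotated formula selects $v_2$.

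*The unrotated formula can lose a factor 3/2.* Let $C$ have the two columns $\frac12(1,\pm1,\sqrt2)^\top$, and let $v_1=e_1$, $v_2=e_2$. Both vectors have $\|v\|=\|C^\top v\|_1=1$, but $W(v_1)=6$ and $W(v_2)=4$. If $v_1$ is shortened slightly, then $\|v\|^2+2\lambda\|C^\top v\|_1$ prefers it for every $\lambda\ge0$.

In §2 we show that the second example is the worst one. In §3 we give the upper bounds for linear problems. We construct hard uncertainty sets in §4 and derive the three lower bounds in §5. In §6 we return to the case $B=0$.

## 2. The value function

Define
$$\psi(x)=\|F(x)\|^2+2h(F(x)).$$
For $B=0$ this is (1.3) without its constant term.

**Theorem 2.1.** *For all $F$, $B$, $C$, $\delta$ and $x$,*
$$\varphi(x)\le\psi(x)+R^2\le\tfrac32\varphi(x). \tag{2.1}$$
*Hence $\psi(\hat x)\le\psi(x)$ implies $\varphi(\hat x)\le\frac32\varphi(x)$, and every global minimizer of $\psi$ is a $3/2$-approximate solution.*

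*Proof.* Expanding $\|v+z\|^2$ gives the first inequality. The parallelogram law and $Z=-Z$ give
$$W(v)\ge\|v\|^2+R^2. \tag{2.2}$$
Since $\|v+z\|^2\ge4v^\top z$, we also have $\frac12W(v)\ge2h(v)$. Adding these two bounds proves the second inequality. ∎

**Remark 2.2.** Evaluating (2.1) requires the NP-hard number $R$, but minimizing it does not. This is how the solution escapes the lower bounds for the value, including $\pi/2$ for the box. For $B=0$, the function $\psi$ is the one to which Chen and Kelley apply their smoothing method. That method finds approximate critical points. Global minimization can be hard because of $F$, as it already is for (1.1).

## 3. Error bounds: linear least squares problems

Let $F(x)=Ax-b$. We first recall the known bound.

**Proposition 3.1.** *Every solution of (1.1) is a $4/3$-approximate solution of (1.2).*

*Proof.* Let $v$ be the least squares residual and $s$ any other residual. Since $v^\top(s-v)=0$, every $z$ satisfies
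$$\|s+z\|^2+\tfrac13\|s-z\|^2-\|v+z\|^2=\tfrac13\|2s+z-3v\|^2\ge0.$$
Hence $W(v)\le\frac43W(s)$. ∎

With few unknowns we can do better. Let $V$ be the span of $b$ and the columns of $A$, and let $P$ be the orthogonal projector onto $V$. Choose rational vectors in $V$ such that every unit vector of $V$ is within $\epsilon/2$ of one of them. Maximize each of the corresponding linear functions over $Z$, and let $z_1,\dots,z_N$ be the projections of the maximizers. Then
$$\max_jw^\top z_j\ge h(w)-\epsilon R\qquad\text{for all unit }w\in V. \tag{3.1}$$
The number $N$ is bounded in terms of $n$ and $\epsilon$. Put
$$W_0(v)=\max_j\|v+z_j\|^2,\qquad \kappa=\frac{5-\sqrt{13}}6,$$
and consider
$$\min_x\ 2(1-\kappa)\|F(x)\|^2+\kappa W_0(F(x)). \tag{3.2}$$
This is a convex quadratic program, so it can be solved in polynomial time.

**Theorem 3.2.** *Let $0<\epsilon<1$. Every solution of (3.2) is a $\frac{1+\kappa}{1-2\kappa\epsilon}$-approximate solution of (1.2). Hence linear problems with fixed $n$ have a $\rho$-algorithm for every $\rho>1+\kappa=(11-\sqrt{13})/6$.*

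*Proof.* Let $v$ be the residual at a solution of (3.2), let $s$ be any residual, and put $d=s-v$. Choose $z\in Z$ with $W(v)=\|v+z\|^2$, and put $\bar z=Pz$.

Applying (3.1) in the direction of $v+\bar z$ gives $\sqrt{W_0(v)}\ge\|v+\bar z\|-\epsilon R$. Both $R$ and $\|v+\bar z\|$ are at most $\sqrt{W(v)}$, so
$$W_0(v)\ge\|v+\bar z\|^2-2\epsilon W(v).$$
As a function of the residual, the objective of (3.2) is $(2-\kappa)\|\cdot\|^2$ plus a convex function. Since $W\ge W_0$ on $V$, the optimality of $v$ gives
$$\kappa W(s)\ge\kappa W_0(v)+2(1-\kappa)(\|v\|^2-\|s\|^2)+(2-\kappa)\|d\|^2.$$
From $W(s)\ge(1-\kappa)\|s+z\|^2+\kappa\|s-z\|^2$ and $s,v\in V$, we also have
$$W(s)-W(v)\ge\|s+\bar z\|^2-\|v+\bar z\|^2-4\kappa s^\top\bar z.$$
Combining the three inequalities and substituting $v=s-d$, we obtain
$$(1+\kappa)W(s)-(1-2\kappa\epsilon)W(v)\ge\kappa\|s-\bar z\|^2-2(1-\kappa)(s-\bar z)^\top d+(3-2\kappa)\|d\|^2.$$
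The right side is a perfect square, because $\kappa(3-2\kappa)=(1-\kappa)^2$. ∎

**Remark 3.3.** If $n=1$ and $F$ is a polynomial of fixed degree, its range also spans a space of fixed dimension. By (3.1) and (2.2), replacing $h(v)$ by $\max_jv^\top z_j$ changes $\psi$ by at most $\epsilon\varphi$. The result is an explicit piecewise polynomial in one variable. So for $Z\ne\{0\}$, Theorem 2.1 gives a $\rho$-algorithm for this class for every $\rho>3/2$.

## 4. Hard uncertainty sets

To match Proposition 3.1, it is not enough to hide a long vector in $Z$. A robust solution gains the full factor $4/3$ only if a single move protects against all long vectors. Part (iii) of the following theorem provides this.

**Theorem 4.1.** *For each fixed $\epsilon\in(0,1)$, one can compute from a Boolean formula, in polynomial time, an admissible set $Q\subset\mathbb R\times\mathbb R^n$ with these properties.*

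*(i) Every $(\nu,\zeta)\in Q$ has $\|\zeta\|^2\le2$. If the formula is satisfiable, then $Q$ contains a point $(1,U)$ with $\|U\|^2=2$.*

*(ii) If the formula is unsatisfiable, then every $(\nu,\zeta)\in Q$ has $\|\zeta\|\le\epsilon$.*

*(iii) If the formula has exactly one satisfying assignment, then every $(\nu,\zeta)\in Q$ has*
$$(1+\nu)^2+\|\zeta-U/2\|^2\le\tfrac92+\epsilon.$$

### 4.1 Stable constraint systems

We use the existence of smooth and strong canonical probabilistically checkable proofs, in the following form.

**Theorem 4.2** (Paradise, 2020). *There are constants $q\in\mathbb N$ and $\alpha>0$, and a polynomial time map from Boolean formulas to lists of constraints on $\pm1$ variables, with these properties.*

- *Each constraint involves at most $q$ variables, and all variables occur in the same positive number of constraints.*
- *The solutions of the system correspond bijectively to the satisfying assignments of the formula.*
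- *An assignment at relative Hamming distance $d$ from the solution set violates at least a fraction $\alpha d$ of the constraints. Here $d=1$ if there is no solution.*

Let $M$ be the number of constraints. We may assume that each is satisfiable by itself, since otherwise we can take $Q=\{0\}$. Let $\Sigma$ be the set of pairs $(c,a)$, where $c$ is a constraint and $a$ is a satisfying assignment of its variables. Give each pair the measure $1/M$, so that $\Sigma$ has total measure at most $2^q$. In this section, integrals, inner products and norms of functions on $\Sigma^t$ refer to the product measure.

Let $L$ be the linear space of functions $g$ on $\Sigma$ such that:

- $\sum_ag(c,a)$ is the same for all $c$;
- for each variable $i$, $\sum_ag(c,a)a_i$ is the same for all $c$ that contain $i$.

Let $\Delta$ be the set of functions $p\ge0$ with $\sum_ap(c,a)=1$ for all $c$. For $p\in\Delta$, put
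$$e(p)=\min_{g\in L}\|p-g\|_1.$$
If the system has a solution, fix one. Let $u(c,a)=1$ when $a$ is its restriction to $c$, and $u(c,a)=0$ otherwise. Then $u\in L\cap\Delta$ and $\|u\|=1$. If there is no solution, let $u=0$.

**Lemma 4.3.** *Suppose that there is at most one solution, and put $\Lambda=5+4q/\alpha$. Then every $p\in\Delta$ satisfies*
$$1-\langle p,u\rangle\le\Lambda\big(1-\|p\|^2+e(p)\big).$$

*Proof.* Write $\beta=1-\|p\|^2+e(p)$, and let $g\in L$ attain $e(p)$. Define an assignment $\pi$ by letting $\pi_i$ be the sign of $\sum_ag(c,a)a_i$, with ties broken arbitrarily. Let $a^c$ maximize $p(c,\cdot)$. Since $p(c,a^c)\ge\sum_ap(c,a)^2$, the average of $1-p(c,a^c)$ over $c$ is at most $1-\|p\|^2$.

Call $c$ good if $p(c,a^c)>3/4$ and $\sum_a|p(c,a)-g(c,a)|<1/2$. By Markov's inequality, all but a fraction $4\beta$ of the constraints are good. If $c$ is good and contains $i$, then
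$$a^c_i\sum_ag(c,a)a_i>2p(c,a^c)-1-\tfrac12>0.$$
So $\pi$ restricts to $a^c$ and satisfies $c$.

If there is no solution, Theorem 4.2 gives $4\beta\ge\alpha$, which proves the claim. Otherwise $\pi$ is within distance $4\beta/\alpha$ of the solution. All variables occur equally often, so the two assignments differ on at most a fraction $4q\beta/\alpha$ of the constraints. Hence $\langle p,u\rangle\ge1-\beta-4\beta-4q\beta/\alpha$. ∎

The constant $\Lambda$ is too large for direct use. We remove it by averaging over many tensor powers. For $J\in\mathbb N$ and $k=2^J$, define
$$\Phi(p)=\sqrt{2/J}\,\big(p^{\otimes2},p^{\otimes4},p^{\otimes8},\dots,p^{\otimes k}\big),\qquad U=\Phi(u).$$
Note that $\|\Phi(p)\|^2\le2$ on $\Delta$.

**Lemma 4.4.** *If there is at most one solution, then every $p\in\Delta$ satisfies*
$$\|\Phi(p)\|^2-\langle\Phi(p),U\rangle\le\frac{4\Lambda}{J}\big(2+k\,e(p)\big).$$

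*Proof.* Put $\gamma=1-\|p\|^2$. The left side is $2/J$ times the sum of $(1-\gamma)^\ell-\langle p,u\rangle^\ell$ over $\ell=2,4,8,\dots,k$.

A term with $\ell\gamma>1$ is at most $\exp(-\ell\gamma)\le1/(\ell\gamma)$, and these bounds sum to at most $2$. By Lemma 4.3, a term with $\ell\gamma\le1$ is at most $\ell(1-\langle p,u\rangle)\le\Lambda\ell(\gamma+e(p))$. These bounds sum to at most $2\Lambda+2k\Lambda e(p)$. Since $\Lambda\ge1$, the claim follows. ∎

### 4.2 A de Finetti lemma for signed functions

Let $\mathcal M_K$ be the set of symmetric functions $\mu$ on $\Sigma^K$ that belong to $L$ in each argument and satisfy
$$\sum_{a_1,\dots,a_K}\big|\mu\big((c_1,a_1),\dots,(c_K,a_K)\big)\big|\le1\qquad\text{for all }c_1,\dots,c_K. \tag{4.1}$$
For fixed $K$, each sum has a bounded number of terms. Writing out all sign patterns shows that $\mathcal M_K$ is admissible and of polynomial size.

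For $\sigma\in\Sigma^t$, write $\mu(\sigma)=\mu_t(\sigma)$ for the integral of $\mu$ over its other $K-t$ arguments. By the definition of $L$, integrating over one argument is the same as summing over $a$ for any fixed $c$. Thus the marginals are symmetric, belong to $L$ in each argument and inherit (4.1). In particular,
$$\|\mu_t\|_\infty\le1,\qquad T_t:=\|\mu_t\|_1\le1,\qquad T_t\le T_{t+1}. \tag{4.2}$$

For nonnegative $\mu$, the next lemma is a de Finetti theorem of the kind proved by Brandão & Harrow (2013). Its conditioning argument is that of Barak *et al.* (2011). We need negative values because $\Omega$ must be centrally symmetric.

**Lemma 4.5.** *For all $k$ and $\eta>0$ there is $K>k$, depending only on $k,\eta,q$, with the following property. For every $\mu\in\mathcal M_K$, there are finitely many real $w_i$ and $p_i\in\Delta$ such that*
$$\sum_i|w_i|\le1,\qquad\sum_iw_i=\mu_0,\qquad\sum_i|w_i|e(p_i)\le\eta,$$
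$$\Big\|\mu_j-\sum_iw_ip_i^{\otimes j}\Big\|_1\le\eta\quad(1\le j\le k).$$

*Proof.* Take $K=H+k$ with $H\ge k$ large. For $\sigma\in\Sigma^t$ with $t<K$, define $p_\sigma\in\Delta$ by normalizing $|\mu(\sigma,(c,\cdot))|$ for each $c$. If this vector is zero, use any probability vector.

Suppose that a vector $g$ has sum $s\ge0$ and absolute sum $s'>0$. Then $g$ and $(s/s')|g|$ are both at $\ell_1$ distance $s'-s$ from $|g|$. Applying this to $\pm\mu(\sigma,(c,\cdot))$ gives
$$\int\|\mu(\sigma,\cdot)-\mu(\sigma)p_\sigma\|_1\,d\sigma\le2(T_{t+1}-T_t). \tag{4.3}$$

*Step 1: further conditioning changes $p_\sigma$ little.* Fix $0\le t<H$ and $0\le j<k$. Let $\sigma$ range over $\Sigma^t$ and $\sigma'$ over $\Sigma^j$. Put
$$\tau_t=T_{t+k}-T_t,\qquad S_t=\int|\mu(\sigma)|\,\|p_\sigma\|^2,\qquad D_{t,j}=\iint|\mu(\sigma\sigma')|\,\|p_{\sigma\sigma'}-p_\sigma\|^2.$$
Let $s_\sigma=\pm1$ be the sign of $\mu(\sigma)$. We use $\langle p_{\sigma\sigma'},p_\sigma\rangle\ge0$, then (4.3) with $\|p_\sigma\|_\infty\le1$, then symmetry, and finally (4.3) again:
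$$\begin{aligned}
\iint|\mu(\sigma\sigma')|\langle p_{\sigma\sigma'},p_\sigma\rangle
&\ge\iint s_\sigma\,\mu(\sigma\sigma')\langle p_{\sigma\sigma'},p_\sigma\rangle\\
&\ge\iint s_\sigma\langle\mu(\sigma\sigma',\cdot),p_\sigma\rangle-2\tau_t\\
&=\int s_\sigma\langle\mu(\sigma,\cdot),p_\sigma\rangle-2\tau_t\ \ge\ S_t-4\tau_t.
\end{aligned}$$
The function $\int|\mu(\sigma\sigma')|\,d\sigma'-|\mu(\sigma)|$ is nonnegative and has integral at most $\tau_t$. Hence $\iint|\mu(\sigma\sigma')|\|p_\sigma\|^2\le S_t+\tau_t$. Expanding the square now gives
$$D_{t,j}\le S_{t+j}-S_t+9\tau_t.$$
All $S_t$ and $T_t$ lie in $[0,1]$. By telescoping, the averages of $\tau_t$ and $D_{t,j}$ over $0\le t<H$ are at most $k/H$ and $10k/H$, respectively.

*Step 2: product structure.* Put
$$E_{t,j}=\iint|\mu(\sigma\sigma')-\mu(\sigma)p_\sigma^{\otimes j}(\sigma')|,$$
so that $E_{t,0}=0$. The difference appearing in $E_{t,j+1}$ equals
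$$\big[\mu(\sigma\sigma',\cdot)-\mu(\sigma\sigma')p_{\sigma\sigma'}\big]+\mu(\sigma\sigma')\big[p_{\sigma\sigma'}-p_\sigma\big]+\big[\mu(\sigma\sigma')-\mu(\sigma)p_\sigma^{\otimes j}(\sigma')\big]p_\sigma.$$
By (4.3), the Cauchy–Schwarz inequality and $\|p_\sigma\|_1=1$,
$$E_{t,j+1}\le2\tau_t+(2^qD_{t,j})^{1/2}+E_{t,j}.$$
So for $j\le k$, the average of $E_{t,j}$ over $t$ is at most $k\big(2k/H+(10\cdot2^qk/H)^{1/2}\big)$. Choose $H$ so that this is at most $\eta$.

*Step 3: the mixture.* Use the points $p_\sigma$ for $\sigma\in\Sigma^t$ and $0\le t<H$, with weights $\mu(\sigma)/(HM^t)$. The weights sum to $\mu_0$, and their absolute values sum to at most $1$ by (4.2). Since $\mu(\sigma,\cdot)\in L$, (4.3) gives $\sum|w_i|e(p_i)\le2/H\le\eta$. The last claim follows from Step 2, because $\mu_j(\sigma')=\int\mu(\sigma\sigma')\,d\sigma$. ∎

### 4.3 Proof of Theorem 4.1

Take $J$ large and equal to twice a square, and put $k=2^J$. Then take $\eta\le1/k$ small, and $K$ from Lemma 4.5. Let $Q$ be the image of $\mathcal M_K$ under
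$$\mu\mapsto(\nu,\zeta)=\big(\mu_0,\ \sqrt{2/J}\,(\mu_2,\mu_4,\mu_8,\dots,\mu_k)\big).$$
In Euclidean coordinates the scale factors are $\sqrt{2/J}\,M^{-\ell/2}$ with $\ell$ even. They are rational, so $Q$ is admissible.

By (4.2), $\|\mu_\ell\|^2\le1$, so $\|\zeta\|^2\le2$. If there is a solution, then $u^{\otimes K}\in\mathcal M_K$ has image $(1,U)$. This proves (i).

Now suppose that there is at most one solution. Given $\mu$, put $\zeta'=\sum w_i\Phi(p_i)$. Each function $\mu_\ell-\sum w_ip_i^{\otimes\ell}$ is bounded by $2$ and has $L_1$ norm at most $\eta$. Thus
$$\|\zeta-\zeta'\|^2\le4\eta. \tag{4.4}$$
Lemma 4.4 gives
$$\sum_{i\in I}|w_i|\big(\|\Phi(p_i)\|^2-\langle\Phi(p_i),U\rangle\big)\le12\Lambda/J\quad\text{for every index set }I. \tag{4.5}$$

If there is no solution, then $U=0$, and convexity gives $\|\zeta'\|^2\le12\Lambda/J$. With (4.4), this proves (ii).

If there is exactly one solution, then $(1+\nu,\zeta'-U/2)$ is a convex combination of the following points:

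- $(2,\Phi(p_i)-U/2)$ with weight $w_i>0$, of squared norm $\frac92+\|\Phi(p_i)\|^2-\langle\Phi(p_i),U\rangle$;
- $(0,-\Phi(p_i)-U/2)$ with weight $-w_i>0$, of squared norm at most $(\sqrt2+1/\sqrt2)^2=\frac92$;
- $(1,-U/2)$ with weight $1-\sum|w_i|$, of squared norm $\frac32$.

By (4.5), its squared norm is at most $\frac92+12\Lambda/J$. With (4.4), this proves (iii). ∎

## 5. Complexity for minimax problem (1.2)

### 5.1 Linear least squares problems

Valiant & Vazirani (1986) proved that NP = RP if some polynomial time algorithm accepts all formulas with exactly one satisfying assignment and rejects all unsatisfiable formulas.

**Theorem 5.1.** *If (1.2) with linear $F$ has a $\rho$-algorithm for some $\rho<4/3$, then NP = RP.*

*Proof.* Choose a rational $\epsilon\in(0,1)$ with $6-\rho(\frac92+\epsilon)>\epsilon^2$. Given a formula, take $Z=Q$ from Theorem 4.1 and $F(x)=(1,x)$. Let $x$ be the output of the algorithm. By linear programming, compute
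$$\Gamma=2h((0,x))-\|x\|^2.$$
If the formula is unsatisfiable, then (ii) gives $\Gamma\le2\epsilon\|x\|-\|x\|^2\le\epsilon^2$.

If it has exactly one satisfying assignment, then (iii) gives $\varphi(-U/2)\le\frac92+\epsilon$. Since $\pm(1,U)\in Q$,
$$\rho\big(\tfrac92+\epsilon\big)\ge\varphi(x)\ge4+\|x+U\|^2=6+2x^\top U+\|x\|^2\ge6-\Gamma.$$
Hence $\Gamma>\epsilon^2$, and we can distinguish the two cases. ∎

### 5.2 A fixed number of unknowns

The remaining bounds use several formulas at once. The following pruning argument is standard (Selman, 1979; Ogihara, 1995).

**Lemma 5.2.** *Fix $k\ge2$. Suppose that a polynomial time procedure, given $k$ formulas, returns an index $i$ for which the statement "formula $i$ is the only satisfiable one" is false. Then P = NP.*

*Proof.* Maintain a list of formulas that contains a satisfiable member exactly when the input formula is satisfiable. Substitute both values of the next variable in every member. While the list has at least $k$ members, apply the procedure to $k$ of them and delete the one returned. This preserves the invariant and keeps the list bounded. When no variables remain, evaluate the list. ∎

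Given $k$ formulas, construct their sets $Q_1,\dots,Q_k$, padded with zeros to a common dimension. For rational vectors $z_1,\dots,z_k$ and rational $\theta>0$, let
$$Z=\operatorname{conv}\bigcup_{i=1}^k\{(tz_i,\theta\zeta):\ |t|\le1,\ (\nu,\zeta)\in Q_i\}. \tag{5.1}$$
Each set in the union is admissible, say $C_i\Omega_i$ with $\delta=1$. Their convex hull is
$$\Big\{\sum_iC_iy^i:\ B_iy^i=0,\ \sum_i\|y^i\|_\infty\le1\Big\}.$$
The last condition says that $|y^1_{j_1}\pm\dots\pm y^k_{j_k}|\le1$ for all indices and signs. So for fixed $k$, the set $Z$ is admissible and of polynomial size. Moreover,
$$W((v,0))=\|v\|^2+\max_i\big(2|v^\top z_i|+\|z_i\|^2+\tau_i\big), \tag{5.2}$$
where $\tau_i=2\theta^2$ if formula $i$ is satisfiable, and $0\le\tau_i\le\theta^2\epsilon^2$ otherwise.

**Theorem 5.3.** *If (1.2) with $n=1$ and quadratic $F$ has a $\rho$-algorithm for some $\rho<3/2$, then P = NP.*

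*Proof.* Choose $\epsilon$ and an integer $N\ge10$ with $\rho(4+\epsilon^2)<6-20/N$. In (5.1) take $k=2$, $\theta=1$ and $z_i=e_i\in\mathbb R^3$. Put
$$F(x)=(x,\ 1-x,\ Nx(1-x),\ 0).$$
Suppose that only formula 1 is satisfiable. By (5.2), $\varphi(0)\le4+\epsilon^2$, while for $x\ge1/2$,
$$\varphi(x)\ge(1+x)^2+2+N^2x^2(1-x)^2\ge6-20/N.$$
For the last inequality, use the first two terms when $x\ge1-5/N$, and the third term otherwise. So the algorithm returns $x<1/2$. By symmetry, it returns $x>1/2$ if only formula 2 is satisfiable.

Return the index 1 if $x\ge1/2$ and the index 2 otherwise. Lemma 5.2 applies. ∎

**Theorem 5.4.** *Fix $n\ge1$. If (1.2) with linear $F$ and $n$ unknowns has a $\rho$-algorithm for some $\rho<\rho_n$, then P = NP.*

*Proof.* Let $0<\gamma<2$ and $k=n+1$. Let $\xi_1,\dots,\xi_k\in\mathbb R^n$ be the vertices of a regular simplex with
$$\sum_i\xi_i=0,\qquad\|\xi_i\|^2=\frac1\gamma,\qquad\xi_i^\top\xi_j=-\frac1{n\gamma}\quad(i\ne j).$$
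In (5.1) take $z_i=(1,\xi_i)$ and $\theta^2=1+1/n$. Put $F(x)=(1,x,0)$ and $D=4+2/n+\gamma+1/\gamma$.

Suppose that only formula $i$ is satisfiable. The vector $v=(1,-\gamma\xi_i)$ has $v^\top z_i=0$ and $v^\top z_j=1+1/n$ for $j\ne i$. So (5.2) gives
$$\varphi(-\gamma\xi_i)\le D+2\epsilon^2.$$
On the other hand, $x^\top\xi_i\ge0$ implies
$$\varphi(x)\ge4+\|x+\xi_i\|^2+2\theta^2\ge D+2-\gamma.$$

The maximum $c$ of $(2-\gamma)/D$ over $\gamma$ satisfies
$$2-(4+2/n)c=\min_{\gamma>0}\big((1+c)\gamma+c/\gamma\big)=2\sqrt{c(1+c)},$$
which gives $c=\rho_n-1$. We can therefore choose $\gamma$ and $\epsilon$ with $\rho(D+2\epsilon^2)<D+2-\gamma$. The strict gap between the two bounds survives if we replace $\theta$ and the $\xi_i$ by close rational values with $\sum\xi_i=0$.

Thus the output satisfies $x^\top\xi_i<0$ whenever only formula $i$ is satisfiable. Since $\sum\xi_i=0$, some index has $x^\top\xi_i\ge0$. Return that index and apply Lemma 5.2. ∎

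## 6. The box vs sections of the box

The side constraints in Theorem 5.3 are needed. Let $B=0$, and absorb $\delta$ into $C$. We add to the formula (1.3) a fraction of the quadratic term of the usual semidefinite relaxation:
$$S(v)=\|v\|^2+\max\Big\{2v^\top C\bar y+\tfrac25\operatorname{tr}(CYC^\top):\ Y\succeq\bar y\bar y^\top,\ Y_{ii}\le1\Big\}.$$
This function is convex and can be evaluated to any accuracy by semidefinite programming.

**Theorem 6.1.** *We have $W(v)\le S(v)+\frac35R^2\le1.363\,W(v)$. Hence, for every $F$, a global minimizer of $S(F(x))$ is a $1.363$-approximate solution.*

*Proof.* The first inequality follows by taking $\bar y=y$ and $Y=yy^\top$. For the second, we refine the classical Gaussian proof of the $\pi/2$ bound (Rietz, 1974).

*Step 1: a scalar inequality.* Let $g_0$ be standard normal, $k_1=1.09$ and $k_2=1.9$. We claim that
$$\tfrac\pi2\Big(\mathbb E\sqrt{s^2g_0^2+t^2}\Big)^2\le k_1s^2+k_2t^2. \tag{6.1}$$
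Put $\omega=(g_0^2+0.28)^{-1/2}$. The substitution $g_0=\sqrt{0.28}\,\sinh(u/2)$ and the modified Bessel values $K_0(0.07)=2.77981\ldots$ and $K_1(0.07)=14.17099\ldots$ give
$$\sqrt{\pi/2}\ \mathbb E\omega=\tfrac12e^{0.07}K_0(0.07)<1.4908,$$
$$\sqrt{\pi/2}\ \mathbb E[g_0^2\omega]=0.07e^{0.07}\big(K_1(0.07)-K_0(0.07)\big)<0.8553.$$
Since $1/\omega=(g_0^2+0.28)\omega$, we get $\sqrt{\pi/2}\,\mathbb E[1/\omega]<1.2728$. By the Cauchy–Schwarz inequality, the left side of (6.1) is at most $1.2728(0.8553s^2+1.4908t^2)$. This proves the claim.

*Step 2: a bound for feasible points.* Write $Y-\bar y\bar y^\top=TT^\top$, and let $t_i^\top$ be the rows of $T$. Put
$$a=v+C\bar y,\qquad \Gamma=\|a\|^2/k_1+\|CT\|_F^2/k_2,\qquad w=g_0a/k_1+CTg/k_2,$$
where $g$ is a standard normal vector independent of $g_0$.

A centred normal variable $X$ satisfies $\sqrt{\pi/2}\,\mathbb E|X|\ge\mathbb E[XG]$ whenever $\mathbb EG^2\le1$. Apply this to $X=v^\top w$ with $G=g_0$, and to $X=(C^\top w)_i$ with $G=\bar y_ig_0+t_i^\top g$. Summing gives
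$$\Gamma\le\sqrt{\pi/2}\ \mathbb E\big(|v^\top w|+\|C^\top w\|_1\big)\le\sqrt{W(v)}\,\sqrt{\pi/2}\ \mathbb E\|w\|\le\sqrt{W(v)\,\Gamma}.$$
The middle step uses $|v^\top w|+\|C^\top w\|_1=\max_{z\in Z}|(v+z)^\top w|$. The last step uses Jensen's inequality in $g$ and then (6.1). Hence $\Gamma\le W(v)$.

*Step 3.* For any vector $z$,
$$\tfrac25\|v\|^2+2v^\top z+\tfrac25\|z\|^2=\tfrac7{10}\|v+z\|^2-\tfrac3{10}\|v-z\|^2.$$
Take $(\bar y,Y)$ optimal and $z=C\bar y$. By (2.2) and Step 2,
$$S(v)+\tfrac35R^2\le\tfrac35(\|v\|^2+R^2)+\tfrac7{10}\|a\|^2+\tfrac25\|CT\|_F^2\le\tfrac35W(v)+0.763\,\Gamma\le1.363\,W(v).\qquad∎$$

For a lower bound we use Lemmas 3.2, 3.3 and 4.1 of Briët *et al.* (2017), stated for the adjoint of their operator. For each $\beta>2/\pi$, a formula can be mapped in polynomial time to a rational matrix $G$, with $\ell$ columns, such that $\|Gf\|^2\le\|f\|^2/\ell$ for all $f$. The maximum of $\|Gf\|^2$ over $\|f\|_\infty\le1$ equals $1$ if the formula is satisfiable, and is at most $\beta$ otherwise.

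**Proposition 6.2.** *If (1.2) with $B=0$, $n=1$ and quadratic $F$ has a $1.16$-algorithm, then P = NP.*

*Proof.* Take $\beta=0.637$. For $y,y'\in[-1,1]^\ell$, put $f=(y+y')/2$, and let $\bar g$ be the mean of the entries of $(y-y')/2$. Define
$$V(t)=\max_{y,y'}\ \big(t+\tfrac23\bar g\big)^2+\|Gf\|^2.$$
With $s=\|f\|_1/\ell$, we have $|\bar g|\le1-s$ and $\|Gf\|^2\le s$. Also $V(t)\ge(|t|+\frac23)^2$. Convexity in $s$ then gives $V(\frac5{12})=\frac{169}{144}$. For a satisfiable formula, $V\ge1$ everywhere. For an unsatisfiable formula,
$$V(0)\le\max_{0\le s\le1}\big(\tfrac49(1-s)^2+\min(s,\beta)\big)<0.696.$$

Two formulas give an instance with block diagonal $C$ and
$$\varphi(x)=V_1\big(\tfrac5{12}x\big)+V_2\big(\tfrac5{12}(1-x)\big)+N^2x^2(1-x)^2.$$
Suppose that only formula 1 is satisfiable. Then $\varphi(1)<1.87$. For $x\le1/2$, either $|x|\ge3/N$ and $\varphi(x)\ge9/4$, or $|x|<3/N$ and $\varphi(x)\ge1+\frac{169}{144}-O(1/N)$. For large $N$, both bounds exceed $2.17>1.16\cdot1.87$. So the output satisfies $x>1/2$. The other case is symmetric, and Lemma 5.2 applies. ∎

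## 7. Conclusion

A robust least squares solution is easier to approximate than its worst-case residual. For problem (1.2), and under the stated complexity assumptions, the thresholds are $3/2$ for nonlinear residuals, $4/3$ for linear residuals, and $(11-\sqrt{13})/6$ for linear residuals with an arbitrary fixed number of unknowns. They are attained, respectively, by the unrotated Chen–Kelley formula, by ordinary least squares, and, up to $\epsilon$, by the quadratic program (3.2).

Two of our estimates are not matched. For a single fixed $n$, we only place the linear threshold between $\rho_n$ and $(11-\sqrt{13})/6$. For $n=10$, the dimension in the experiments of Chen and Kelley, this interval lies in $[1.2257,1.2325]$. For nonlinear problems on the plain box, we only place the threshold between $1.16$ and $1.363$.

## References

Barak, B., Raghavendra, P. & Steurer, D. (2011) Rounding semidefinite programming hierarchies via global correlation. *Proc. 52nd IEEE FOCS*.

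Brandão, F. G. S. L. & Harrow, A. W. (2013) Quantum de Finetti theorems under local measurements with applications. *Proc. 45th ACM STOC*.

Brieden, A. (2002) Geometric optimization problems likely not contained in APX. *Discrete Comput. Geom.*, **28**.

Briët, J., Regev, O. & Saket, R. (2017) Tight hardness of the non-commutative Grothendieck problem. *Theory Comput.*, **13**. Lemma numbers refer to arXiv:1412.4413.

Chen, X. & Kelley, C. T. (2024) Robust solutions of nonlinear least squares problems via min-max optimization. arXiv:2402.12679.

Garulli, A., Kacewicz, B., Vicino, A. & Zappa, G. (2000) Error bounds for conditional algorithms in restricted complexity set membership identification. *IEEE Trans. Automat. Control*, **45**.

Kacewicz, B., Milanese, M. & Vicino, A. (1988) Conditionally optimal algorithms and estimation of reduced order models. *J. Complexity*, **4**.

Nesterov, Y. (1998) Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.*, **9**.

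Ogihara, M. (1995) Polynomial-time membership comparable sets. *SIAM J. Comput.*, **24**.

Paradise, O. (2020) Smooth and strong PCPs. *Proc. 11th ITCS*, Article 2. Full version: ECCC TR19-023.

Rietz, R. E. (1974) A proof of the Grothendieck inequality. *Israel J. Math.*, **19**.

Selman, A. L. (1979) P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. *Math. Systems Theory*, **13**.

Valiant, L. G. & Vazirani, V. V. (1986) NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.*, **47**.

Zhou, Y. & Chen, X. (2025) Robust least squares problems with binary uncertain data. arXiv:2510.11519.
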